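# Change-Point Detection in Dynamic Networks with Node Turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for a change in the graphon of $T$ networks with sparsity $\rho$, when each network has at most $n$ nodes and no node stays longer than $L$ time steps. With permanent nodes, the noise term in the detection boundary is $(n\rho T)^{-1/2}$. We show that this rate does not survive turnover. For graphons with a fixed number $K\ge7$ of equal blocks and $n\rho L\ge1$, the boundary is at least of order $(n\rho L)^{-1/2}$ for every schedule of arrivals and departures, as long as $T/L\le n^{K^2/8-K/2-2}$. This order is attained when turnover is gradual, latent positions persist, and $n$ is large with $n\ge\log T$. For a central change-point and fixed $L,\rho$ and sufficiently large network size, the boundary lies between constant multiples of $T^{-4/(K^2-16)}$ and $T^{-1/(4K^3)}$. The lower bound rests on two block models that agree on all graphs with fewer than $K^2/4-4$ edges. We prove that this number is optimal up to a factor of order $\log^3K$.

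## 1 Introduction

Customers, patients and members of a rotating survey panel belong to a network only for a limited time. The graphon model lets one ask whether the mechanism that generates links has changed, even though the population is continually replaced.

Enikeeva and Klopp (2021) introduced a Matrix CUSUM test for this question. For $K$-step graphons, a central change-point and at least polylogarithmic degrees, it detects changes of operator norm of order
$$
(n\rho T)^{-1/2}+(K\log n/n)^{1/4}.
$$
They also proved that the first term is optimal on a fixed node set. However, their $n$ counts the nodes present in *all* $T$ networks, and the other nodes are discarded. When lifetimes are bounded, a long series has no such nodes.

One might hope to keep the term $(n\rho T)^{-1/2}$ with $n$ the size of a single network. Turnover does not reduce the number of observed pairs, and a block model has finitely many parameters. We prove that this is impossible. Over a polynomially long range of $T$, the whole series is worth no more, up to a constant, than one lifetime around the change.

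### 1.1 Contributions and comparison with previous results

Two-sample tests without node correspondence were studied by Ghoshdastidar et al. (2017), Nguen, Madrid Padilla and Amini (2024) and Dan (2026). The lower bound $(n\rho T)^{-1/2}$ of Enikeeva and Klopp compares an Erdős–Rényi graph with a planted bisection. These models differ in their short cycles (Mossel, Neeman and Sly, 2015), and such evidence accumulates over successive populations. A lower bound that does not decay with $T$ needs two structured models that are much closer to each other. To our knowledge, neither such a bound nor an exponent quadratic in $K$ was known for this problem.

For univariate mixtures with $K$ components, moment matching gives the rate $T^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). We find that block models can match quadratically many moments. Our example hides a phase between two coprime frequencies, an idea used for multi-reference alignment by Bandeira, Niles-Weed and Rigollet (2020).

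Step graphons are determined by finitely many subgraph densities (Lovász and Sós, 2008), and graphs with $O(K^2)$ *vertices* suffice (Grzesik, Král' and Pikhurko, 2024). For detection, the relevant quantities are the number of *edges* and its excess over the number of vertices.

Our contributions are:

1. a lower bound for every turnover schedule, for step and Hölder graphons (Theorem 2);
2. the minimax rate for polynomially long series under gradual turnover (Corollary 3);
3. the number of edges needed to distinguish graphons with $K$ equal blocks, up to logarithms (Propositions 4 and 5);
4. a polynomial rate for much longer series with equal blocks (Theorem 6).

We do not close the gap between $K^2$ and $K^3$ in the exponent for very long series.

Section 2 describes the model and Section 3 states the results. All proofs are in the appendices.

### 1.2 Notation

A *kernel* is a bounded symmetric measurable function on $[0,1]^2$, and a *graphon* is a kernel with values in $[0,1]$. We write $\|\cdot\|$ for the operator norm and
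$$
\delta(W,W')=\inf_\iota\|W-W'(\iota(\cdot),\iota(\cdot))\|,
$$
where $\iota$ runs over measure-preserving bijections. A kernel is *balanced $K$-step* if it is constant on the products of $K$ sets of measure $1/K$ that partition $[0,1]$. The class of such graphons is $\mathcal B_K$. A *Hölder ball* consists of the graphons whose Hölder seminorm of a given positive order is at most a given positive number.

A multigraph $F$ has $v(F)$ vertices, $e(F)$ edges and density
$$
t(F,W)=\mathrm E\prod_{ij\in F}W(\xi_i,\xi_j),
$$
where the $\xi_i$ are independent and uniform on $[0,1]$. For $K\ge7$, put
$$
g_K=\max\{ab:\ a+b=K,\ a,b\ge2,\ \gcd(a,b)=1\}.
$$
Taking $b-a\in\{1,2,4\}$ according to $K$ modulo 4 gives $g_K\ge K^2/4-4$.

Unless stated otherwise, constants $c,C$ and those implicit in $\asymp$ may depend on $K$, the error levels and the Hölder ball. They never depend on $n,\rho,L,T$ or the schedule.

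## 2 Modeling dynamic networks with node turnover

Let $1\le L\le T$. An *$(n,L)$-schedule* is a known sequence of node sets $V_1,\dots,V_T$ such that
$$
|V_t|\le n,\qquad V_s\cap V_t=\emptyset\quad\text{whenever }|s-t|\ge L.
$$
Each node $i$ receives an independent uniform position $\xi_i$, which is unobserved and does not change. Given the positions, we observe independent variables
$$
A^t_{ij}\sim\mathrm{Bernoulli}\bigl(\rho W^t(\xi_i,\xi_j)\bigr),\qquad \{i,j\}\subset V_t,\ i\ne j,
$$
where $\rho\in(0,1]$ is known. We have $W^t=W_1$ for $t\le\tau$ and $W^t=W_2$ for $t>\tau$. The change-point $\tau$ belongs to a known nonempty set $\mathcal D\subset\{1,\dots,T-1\}$.

Put $\ell=\lceil L/4\rceil$. We call the schedule *gradual* if, for every $\tau\in\mathcal D$, the window $[\tau-\ell+1,\tau+\ell]$ lies in $[1,T]$ and some $\lceil n/4\rceil$ nodes are present throughout it.

**Example.** Let $L\ge2$ divide $n$, and replace the $n/L$ oldest nodes at each step. This rotating panel is gradual for $\mathcal D\subset[\ell,T-\ell]$. The case $L=1$ describes independent networks without node correspondence.

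## 3 Change-point detection problem

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a class $\mathcal W$ of graphons and $W_1,W_2\in\mathcal W$, we test
$$
\mathrm H_0:\ W_1=W_2\qquad\text{against}\qquad \mathrm H_1:\ \delta(W_1,W_2)\ge r,\ \ \tau\in\mathcal D.
$$
The *minimax detection boundary* $\delta^*(\mathcal W)$ is the infimum of the $r$ for which some test has type I error at most $\alpha$ and type II error at most $\beta$, uniformly over both hypotheses.

### 3.1 Detection over one lifetime

For a gradual schedule, define
$$
D_\tau=\sum_{s=1}^{\ell}\bigl(A^{\tau+s}-A^{\tau+1-s}\bigr),
$$
restricted to $\lceil n/4\rceil$ nodes present throughout the window. Up to normalization, this is the Matrix CUSUM statistic of Enikeeva and Klopp on that window.

**Theorem 1.** *Let the $(n,L)$-schedule be gradual and let $n$ exceed a sufficiently large constant. Then $\delta^*(\mathcal W)\le C(n\rho L)^{-1/2}$ in each of the following cases:*

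*(a) $\mathcal W$ is any class of graphons and $\log^3(nT)\le n\rho L\le n$;*

*(b) $\mathcal W=\mathcal B_K$, $n\rho L\ge1$ and $\log T\le n$.*

These tests use only the data near each candidate change-point. Our main result limits what the remaining data can add.

**Theorem 2.** *Let $K\ge7$ and $g=g_K$, and let $\mathcal W$ contain either $\mathcal B_K$ or a Hölder ball. For every $(n,L)$-schedule, every $\rho$ and every $\mathcal D$,*
$$
\delta^*(\mathcal W)\ \ge\ c\,\min\left\{1,\ \frac1{\sqrt{n\rho L}},\ \frac1{\sqrt{\rho L}}\Bigl(\frac{L}{n^{K/2}\,T}\Bigr)^{1/g}\right\}. \tag{1}
$$

The proof compares two simple hypotheses, so the bound holds even if $\tau$ and both candidate graphons are known. It also holds for the larger hypotheses of Enikeeva and Klopp, in which positions may be resampled at $\tau$.

The second moment of each likelihood relative to an Erdős–Rényi law can grow exponentially in $T/L$. Overlapping lifetimes also prevent a split into independent samples. We instead use an exact decomposition in which all data outside a time interval enter through probability densities. Second moments are then needed only inside that interval.

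The third term in (1) is at least the second exactly when $T/L\le n^{(g_K-K)/2}$. Theorems 1 and 2 therefore give the following result.

**Corollary 3 (Minimax separation rate).** *Under the assumptions of either case of Theorem 1,*
$$
\delta^*(\mathcal W)\asymp (n\rho L)^{-1/2}
$$
*whenever $\mathcal W\supset\mathcal B_K$, $K\ge7$ and $T/L\le n^{(g_K-K)/2}$. In case (a), the same holds for every Hölder ball and $T/L\le n^\kappa$, for any fixed $\kappa$, with constants depending on $\kappa$.*

For the last statement, choose $K$ with $g_K-K\ge2\kappa$. With eleven blocks, for example, the rate does not improve during the first $n^{9.5}$ lifetimes.

### 3.2 Two graphons that agree on all small graphs

Place the blocks at the vertices of a regular $a$-gon and a regular $b$-gon on the same circle. Let the kernel be the cosine of the angle between two blocks. When $a$ and $b$ are coprime, no small graph detects a rotation of one polygon relative to the other.

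**Proposition 4.** *Let $a,b\ge2$ be coprime and $K=a+b$. There are balanced $K$-step kernels $U,U'$, bounded by 1 in absolute value, such that:*

*(i) $\int U(x,y)\,dy=\int U'(x,y)\,dy=0$ for all $x$;*

*(ii) $\delta(U,U')>0$;*

*(iii) if a loopless multigraph $F$ without isolated vertices satisfies $t(F,U)\ne t(F,U')$, then*
$$
e(F)\ge ab\qquad\text{and}\qquad e(F)-v(F)\ge ab-K.
$$
*There are also infinitely differentiable kernels, bounded by 1, that satisfy (i)–(iii).*

Expanding the product shows that the graphons $(1+U)/2$ and $(1+U')/2$ also agree on all graphs with fewer than $ab$ edges. No example with $K$ equal blocks does substantially better.

**Proposition 5.** *Let $K\ge2$. Two balanced $K$-step kernels at positive $\delta$-distance have different densities for some simple graph with at most $CK^2\log^3K$ edges, where $C$ is an absolute constant.*

### 3.3 Detection in very long series

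Subgraph frequencies eventually detect arbitrarily small changes.

**Theorem 6.** *Let $K\ge7$. Consider any $(n,L)$-schedule with $|V_t|\ge2K^3$ for all $t$. If $T\ge4L$ and $\mathcal D\subset[T/4,3T/4]$, then*
$$
\delta^*(\mathcal B_K)\le C\rho^{-1/2}(L/T)^{1/(4K^3)}.
$$

The proof uses a version of Proposition 5 that needs larger graphs but is uniform over the class.

**Proposition 7.** *Let $K\ge2$ and $m=K^2(K+1)/2$. For any $W,W'\in\mathcal B_K$, some simple graph $F$ with $e(F)\le3m$ and $v(F)\le K+2m$ satisfies*
$$
|t(F,W)-t(F,W')|\ge c\,\delta(W,W')^{3m}.
$$

**Remark.** Under the assumptions of Theorem 6, the boundary is $o((n\rho L)^{-1/2})$ once $T/L\gg(nL)^{2K^3}$. For fixed $n,\rho,L$, and with constants now depending on them,
$$
c\,T^{-1/g_K}\le\delta^*(\mathcal B_K)\le C\,T^{-1/(4K^3)}.
$$

## A Upper bound results

### A.1 Testing over one lifetime

We use Corollary 3.12 of Bandeira and van Handel (2016). Let $X$ be a symmetric matrix of size at most $n$ whose entries on and above the diagonal are independent and symmetrically distributed. If $|X_{ij}|\le\sigma_*$ and $\max_i\sum_j\mathrm EX_{ij}^2\le\sigma^2$, then, for an absolute constant $C$ and all $x\ge0$,
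$$
\mathrm P\{\|X\|\ge3\sigma+x\}\le n\exp\bigl(-x^2/(C\sigma_*^2)\bigr). \tag{2}
$$

*Proof of Theorem 1(a).* Reject when $\max_{\tau\in\mathcal D}\|D_\tau\|>C_1\sqrt{n\rho L}$, and put $y=\log(nT)$.

Under $\mathrm H_0$, condition on the positions. The entries of $D_\tau$ above the diagonal are independent and symmetrically distributed, with variance at most $2\rho\ell\le2$. By Bernstein's inequality and a union bound, all entries of all the $D_\tau$ have absolute value at most $Cy$ with probability at least $1-\alpha/2$.

Replace larger entries by zero, which preserves symmetry, and apply (2) with $x=Cy^{3/2}$. Since $y^3\le n\rho L$, a union bound over $\tau$ gives level $\alpha$ for large $C_1$.

Under $\mathrm H_1$, let $f$ be a unit eigenfunction of $\Delta=W_2-W_1$ whose eigenvalue $\vartheta$ satisfies $|\vartheta|=\|\Delta\|\ge r$. Since $|\Delta|\le1$, we have $|\vartheta f|\le1$ and hence $\vartheta^2\int f^4\le1$. Put $z_i=f(\xi_i)$ and $n'=\lceil n/4\rceil$. At the true change-point,
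$$
\mathrm E\,z^\top D_\tau z=n'(n'-1)\rho\ell\vartheta.
$$
Conditioning on the positions and using the variance formula for a U-statistic gives
$$
\operatorname{Var}(z^\top D_\tau z)\le4n^2\rho\ell+(\rho\ell)^2\Bigl(4n^3\vartheta^2\!\int f^4+2n^2\Bigr)\le10n^3\rho^2L^2.
$$
Take $r=C_2(n\rho L)^{-1/2}$, so that $r\ge C_2n^{-1/2}$. For large $C_2$, the inequalities of Chebyshev and Markov show that, with probability at least $1-\beta$,
$$
|z^\top D_\tau z|\ge cn^2\rho Lr\qquad\text{and}\qquad z^\top z\le2n/\beta.
$$
Then $\|D_\tau\|\ge cC_2\sqrt{n\rho L}$, which exceeds the threshold for large $C_2$. ∎

*Proof of Theorem 1(b).* Reject when
$$
\Bigl|\sum_{i\in I,\,j\in J}(D_\tau)_{ij}\Bigr|>C_1\sqrt{n^3\rho L}
$$
for some $\tau\in\mathcal D$ and some disjoint node sets $I,J$. There are at most $3^nT\le\exp(3n)$ such sums, each with conditional variance at most $2n^2\rho L$. Since $n\rho L\ge1$, Bernstein's inequality gives level $\alpha$ for large $C_1$.

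Under $\mathrm H_1$, consider the measures of the intersections of the blocks of $W_1$ with those of $W_2$. Multiplied by $K$, they form a doubly stochastic matrix. By Birkhoff's theorem, it is a convex combination of at most $K^2$ permutation matrices. Hence some matching of the blocks has all its intersections of measure at least $K^{-3}$.

Under this matching, two corresponding block entries differ by at least $r$, since otherwise $\delta(W_1,W_2)<r$. Thus $W_2-W_1$ is a constant of absolute value at least $r$ on the product of two such intersections, possibly equal.

For large $n$, with probability at least $1-\beta/2$, these intersections contain disjoint sets $I,J$ of at least $cn$ nodes of the window. The corresponding sum has conditional mean at least $cn^2\rho Lr$ in absolute value. Chebyshev's inequality completes the proof for $r=C(n\rho L)^{-1/2}$. ∎

### A.2 Testing in very long series

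*Proof of Theorem 6.* Let $M=\lfloor T/(4L)\rfloor$. Use the networks at times $sL$ and $T+1-sL$ for $1\le s\le M$. Their node sets are disjoint, so they are independent. The first group has graphon $W_1$ and the second has graphon $W_2$.

For each of the finitely many graphs $F$ in Proposition 7, fix one placement of $F$ in each network. This is possible because $K+2m\le2K^3$. Let $Z_F$ be the difference between the two groups in the proportion of placements with all edges present. Then
$$
\mathrm EZ_F=\rho^{e(F)}\bigl(t(F,W_1)-t(F,W_2)\bigr),\qquad \operatorname{Var}Z_F\le2\rho^{e(F)}/M.
$$
Reject if $|Z_F|>C_1(\rho^{e(F)}/M)^{1/2}$ for some $F$. By Chebyshev's inequality and Proposition 7, both error requirements hold when $(r\sqrt\rho)^{3m}\sqrt M\ge C$. Finally, $6m\le4K^3$ and $M\ge T/(8L)$. ∎

## B Lower bound results

### B.1 The two kernels

*Proof of Proposition 4.* For $k\in\{a,b\}$, let $\nu_k$ be uniform on the multiples of $2\pi/k$ in $\mathbb R/2\pi\mathbb Z$. For the smooth version, let $\nu_k$ have density $(1+\frac12\cos k\theta)/(2\pi)$ instead. In both cases the Fourier coefficients $\hat\nu_k(d)$ are nonnegative, vanish unless $k\mid d$, and are positive at $d=\pm k$.

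Let $\mu_\phi$ be the mixture of $\nu_a$ and the rotation of $\nu_b$ by $\phi$, with weights $a/K$ and $b/K$. Then
$$
\hat\mu_\phi(d)=\frac aK\hat\nu_a(d)+\frac bK\hat\nu_b(d)\,\mathrm e^{\mathrm id\phi}. \tag{3}
$$
Let $\theta_\phi$ be its quantile function, and set
$$
U_\phi(x,y)=\cos\bigl(\theta_\phi(x)-\theta_\phi(y)\bigr),\qquad U=U_0,\quad U'=U_{\pi/(ab)}.
$$
The kernels are balanced $K$-step in the first case. They are smooth in the second, because $\mu_\phi$ has a smooth positive density. Property (i) follows from $\hat\mu_\phi(1)=0$.

Writing each cosine as the average of two exponentials gives
$$
t(F,U_\phi)=2^{-e(F)}\sum_{\text{orientations of }F}\ \prod_i\hat\mu_\phi(d_i),
$$
where $d_i$ is the out-degree minus the in-degree of vertex $i$. Expand the product using (3), and let $B$ be the set of vertices at which the second summand is chosen. Each term is a nonnegative coefficient times $\mathrm e^{\mathrm i\sigma\phi}$, where
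$$
\sigma=\sum_{i\in B}d_i=-\sum_{i\notin B}d_i.
$$
A positive coefficient requires $b\mid d_i$ on $B$ and $a\mid d_i$ outside $B$. By coprimality, $ab\mid\sigma$. Hence $t(F,U)-t(F,U')$ is twice the sum of the coefficients for which $\sigma/(ab)$ is odd.

Suppose one such coefficient is positive. Then $\sum_{i\in B}|d_i|\ge ab$ and $\sum_{i\notin B}|d_i|\ge ab$, so $e(F)\ge ab$. Since $d_i=\pm1$ is impossible, all degrees are at least 2. For $i\in B$, either $d_i=0$ or $|d_i|\ge b$, and in both cases
$$
\deg(i)-2\ge(1-2/b)|d_i|.
$$
The same holds outside $B$ with $a$ in place of $b$. Summing over the vertices,
$$
2\bigl(e(F)-v(F)\bigr)\ge ab(1-2/b)+ab(1-2/a)=2(ab-K).
$$
This proves (iii).

For (ii), let $F$ be complete bipartite with sides of sizes $a$ and $b$. Let $B$ be the side of size $a$, and orient every edge away from it. This term has a positive coefficient and $\sigma=ab$, so $t(F,U)>t(F,U')$.

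On the other hand, every simple graph satisfies $|t(F,U)-t(F,U')|\le e(F)\,\delta(U,U')$. To see this, replace the kernel one edge at a time. Once the other vertices are fixed, the remaining factors form a product of two functions bounded by 1, one for each endpoint. ∎

### B.2 Auxiliary lemmas

A *slot* is a pair $(t,\{i,j\})$ with distinct $i,j\in V_t$. A set $F$ of slots is viewed as a multigraph on the nodes that it touches. We call $F$ a *cluster* if it is nonempty and connected, with all degrees at least 2.

Divide time into $M=\lceil T/L\rceil$ consecutive *epochs* of length $L$, the last possibly shorter. A node appears in at most two epochs, and these are consecutive.

**Lemma 8.** *Let $x\ge0$. The number of clusters that contain a slot of a given epoch, have $k$ slots and satisfy $k-v(F)\ge x$ is at most $k^2(12nL)^k(k/n)^x$.*

*Proof.* Fix the number of nodes $v$, where $2\le v\le k$, and put $u=\min(v,n)$. There are at most $n^2L$ choices of an oriented slot in the epoch. Extend it to a spanning tree of the cluster. There are at most $4^v$ rooted plane tree shapes, and at most $nL$ choices for each of the other $v-2$ tree slots.

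The chosen nodes span at most $vuL$ slots. The remaining $y=k-v+1$ slots can therefore be chosen in at most $(vuL)^y/y!\le3^v(uL)^y$ ways. The total is at most
$$
n^2L\cdot12^v(nL)^{v-2}(uL)^y=12^v(nL)^k\,u\,(u/n)^{k-v}.
$$
Use $u\le\min(k,n)$ and $k-v\ge x$, and sum over $v$. ∎

Let $\mathrm P_0$ be a law under which all slots are independent and nondegenerate. Consider two other laws of the data. For an interval $I$ of epochs, let $\mathcal L_I$ and $\mathcal L'_I$ be the densities of their marginals on $I$ relative to $\mathrm P_0$. Define
$$
\kappa_I=\sum_\pi(-1)^{|\pi|-1}\prod_{J\in\pi}\mathcal L_J, \tag{4}
$$
where $\pi$ runs over the partitions of $I$ into intervals, and define $\kappa'_I$ likewise. This is the formula for Boolean cumulants (Speicher and Woroudi, 1997).

**Lemma 9.** *In $L^1(\mathrm P_0)$,*
$$
\|\mathcal L_{[1,M]}-\mathcal L'_{[1,M]}\|_1\le\sum_I\|\kappa_I-\kappa'_I\|_1.
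$$

*Proof.* Inclusion–exclusion over the cuts between epochs gives $\mathcal L_I=\sum_\pi\prod_{J\in\pi}\kappa_J$, and likewise for $\mathcal L'_I$. For each partition of $[1,M]$, telescope the difference of the two products. Grouping the terms by the interval at which the difference is taken, we obtain
$$
\mathcal L_{[1,M]}-\mathcal L'_{[1,M]}=\sum_{s\le t}\mathcal L_{[1,s-1]}\,\bigl(\kappa_{[s,t]}-\kappa'_{[s,t]}\bigr)\,\mathcal L'_{[t+1,M]},
$$
where empty intervals have density 1. The three factors are independent under $\mathrm P_0$, and the outer two have $L^1$ norm 1. ∎

### B.3 Lower bound for an arbitrary schedule

*Proof of Theorem 2.*

*Step 1. Choice of hypotheses.* Take $U,U'$ from Proposition 4 with $ab=g$, using the smooth version for a Hölder ball. Let $\varepsilon$ be $c_0$ times the minimum in (1), for a small constant $c_0$, and set
$$
W=\tfrac12(1+\varepsilon U),\qquad W'=\tfrac12(1+\varepsilon U').
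$$
Both graphons belong to $\mathcal W$, and $\delta(W,W')=\varepsilon\,\delta(U,U')/2$.

Fix $\tau\in\mathcal D$. The null uses $W$ throughout, and the alternative changes from $W$ to $W'$ after $\tau$. It suffices to show that their total variation distance is less than $1-\alpha-\beta$. With $\lambda=n\rho L\varepsilon^2$, our choice gives
$$
\lambda\le c_0^2,\qquad \lambda^{g/2}n^{-(g-K)/2}\le c_0^g\,L/T. \tag{5}
$$

*Step 2. Expansion of the likelihoods.* Let all slots be independent Bernoulli$(p)$ variables under $\mathrm P_0$, with $p=\rho/2$. The functions
$$
\chi_F=\prod_{(t,\{i,j\})\in F}\frac{A^t_{ij}-p}{\sqrt{p(1-p)}}
$$
form an orthonormal basis. Put $\eta=\varepsilon^2p/(1-p)\le\rho\varepsilon^2$. Expanding the conditional likelihood and averaging over the positions gives
$$
\mathcal L_J=\sum_{F\text{ in }J}\eta^{|F|/2}w(F)\chi_F,\qquad \mathcal L'_J=\sum_{F\text{ in }J}\eta^{|F|/2}w'(F)\chi_F.
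$$
Here $w(F)=t(F,U)$, and $w'(F)$ is the same expectation with $U'$ on the slots after $\tau$.

Both weights are bounded by 1 and factor over node-disjoint sets. By Proposition 4(i), they vanish unless every component of $F$ is a cluster.

A cluster with $w(F)\ne w'(F)$ is of one of two kinds.

- It has slots on both sides of the change. Being connected, it then contains a slot in the epoch $s_0$ of $\tau$.
- It lies after the change. By Proposition 4(iii), it then satisfies $|F|\ge g$ and $|F|-v(F)\ge g-K$. Call a cluster *dense* if it satisfies these two inequalities.

*Step 3. Second moments on an interval.* Give each cluster the weight $(64\eta)^{|F|}$. By Lemma 8 and (5), for small $c_0$, the clusters meeting a given epoch have total weight at most
$$
B_0:=\sum_{k\ge2}k^2(768\lambda)^k\le Cc_0^4\le1.
$$
The dense ones among them have total weight at most
$$
B_1:=n^{-(g-K)}\sum_{k\ge g}k^{g-K+2}(768\lambda)^k\le Cc_0^{2g}(L/T)^2.
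$$
For $f=\sum_Ff_F\chi_F$, define $\|f\|_*^2=\sum_F64^{|F|}f_F^2$. Summing over all collections of clusters, whether disjoint or not, gives
$$
\max(\|\mathcal L_J\|_*^2,\|\mathcal L'_J\|_*^2)\le\exp(|J|B_0)\le4^{|J|}.
$$
A nonzero coefficient of $\mathcal L_J-\mathcal L'_J$ requires a cluster of one of the two kinds above. Singling it out gives
$$
\|\mathcal L_J-\mathcal L'_J\|_*^2\le4\bigl(|J|B_1+\mathbf 1_{\{s_0\in J\}}B_0\bigr)4^{|J|}.
$$
The norm $\|\cdot\|_*$ is multiplicative for functions of disjoint sets of slots. If $|I|=h$, telescoping each of the $2^{h-1}$ products in (4) therefore yields
$$
\|\kappa_I-\kappa'_I\|_*\le4^h\bigl(h\sqrt{B_1}+\mathbf 1_{\{s_0\in I\}}\sqrt{B_0}\bigr). \tag{6}
$$

*Step 4. Summation over intervals.* The coefficient of $\chi_F$ in $\kappa_I$ is
$$
\eta^{|F|/2}\sum_\pi(-1)^{|\pi|-1}\prod_{J\in\pi}w(F_J),
$$
where $F_J$ is the part of $F$ in $J$. Suppose that $h\ge2$ and that $F$ misses an epoch of $I$. Choose a cut inside $I$ adjacent to that epoch. No node touches $F$ on both sides of the cut. Adding or removing the cut thus reverses the sign and preserves the product, so the coefficient vanishes. The same holds for $\kappa'_I$. When $h=1$, the constant terms of $\kappa_I$ and $\kappa'_I$ agree.

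Hence $\kappa_I-\kappa'_I$ involves only sets with $|F|\ge h$, and
$$
\|\kappa_I-\kappa'_I\|_1\le\|\kappa_I-\kappa'_I\|_2\le8^{-h}\|\kappa_I-\kappa'_I\|_*.
$$
There are at most $M\le2T/L$ intervals of length $h$, and at most $h$ of them contain $s_0$. By Lemma 9 and (6),
$$
\|\mathcal L_{[1,M]}-\mathcal L'_{[1,M]}\|_1\le\bigl(M\sqrt{B_1}+\sqrt{B_0}\bigr)\sum_{h\ge1}h2^{-h}\le Cc_0^2.
$$
Taking $c_0$ small completes the proof. ∎

## C Auxiliary results

### C.1 From graph densities to polynomials

We use two standard devices, edge subdivision and Möbius inversion (see Lovász, 2012).

Let $W,W'$ be balanced $K$-step kernels. Let $Q,Q'$ be the block matrices of their operator cubes $W^3,W'^3$. Denote by $O,O'$ the orbits of $Q,Q'$ under simultaneous permutations of rows and columns. Let $\mu$ be the uniform probability on $O$ minus the uniform probability on $O'$. Its coordinates are the matrix entries $X_{ij}$ with $i\le j$.

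**Lemma 10.** *(i) If $\gamma$ is a multi-index with $|\gamma|=k$, then $\mu(X^\gamma)$ is a linear combination of differences $t(F,W)-t(F,W')$. The graphs $F$ are simple, with $3k$ edges and at most $K+2k$ vertices, and the coefficients depend only on $K$ and $\gamma$.*

*(ii) The entrywise sup-distance $d$ between $O$ and $O'$ satisfies $d\ge c\,\delta(W,W')^3$.*

*Proof.* (i) The monomial defines a multigraph on $K$ vertices, possibly with loops. Its orbit average is an average over injective maps into the blocks. Möbius inversion expresses it through the densities, in $W^3$, of the multigraphs obtained by identifying vertices. Replacing each edge by a path of length three, and each loop by a triangle, gives densities of simple graphs in $W$.

(ii) Let $B,B'$ be the block matrices of $W,W'$ divided by $K$, so that $Q=KB^3$ and $Q'=KB'^3$. Order the blocks so that $d$ is attained. For orthonormal eigenpairs $(x_i,u_i)$ of $B$ and $(y_j,u'_j)$ of $B'$,
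$$
|u_i^\top(B-B')u'_j|^3=|x_i-y_j|^3|u_i^\top u'_j|^3\le4|x_i^3-y_j^3|\,|u_i^\top u'_j|\le4\|B^3-B'^3\|\le4d.
$$
Hence $\delta(W,W')\le\|B-B'\|\le K(4d)^{1/3}$. ∎

The next two proofs count divisors of monomials, in the spirit of the Sauer–Shelah lemma and of Müller (1977). Since $x/\log(1+x)$ is increasing and $2K!\le K^K$,
$$
\max_e\gamma_e<q\ \text{ and }\ \prod_e(\gamma_e+1)\le2K!\quad\Longrightarrow\quad|\gamma|\le qK\,\frac{\log K}{\log q}. \tag{7}
$$

### C.2 Proof of Proposition 7

Put $q=K(K+1)$, so that $m=qK/2$. Call a signed measure *admissible* if it has at most $2K!$ atoms, and these take at most $q$ values in each coordinate. The measure $\mu$ is admissible. Translation, scaling and multiplication by a function preserve admissibility.

**Lemma 11.** *If $\nu$ is admissible and supported in the unit sup-norm ball, then*
$$
\max_{|\gamma|\le m+2}|\nu(X^\gamma)|\le C\max_{|\gamma|\le m}|\nu(X^\gamma)|.
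$$

*Proof.* On the support, each coordinate satisfies a monic equation of degree $q$ with bounded coefficients. Each moment is therefore a bounded combination of those with $\max_e\gamma_e<q$.

Suppose that no constant $C$ works. Take a sequence of counterexamples, normalized so that the largest of these latter moments has absolute value 1. Along a subsequence, all the moments and equations converge.

The limit $(y_\gamma)$ of the moments is nonzero and vanishes for $|\gamma|\le m$. It satisfies a monic recurrence of order $q$ in each coordinate. Moreover, the matrix $(y_{\gamma+\gamma'})$ has rank at most $2K!$, since vanishing of minors passes to the limit.

Let $\gamma$ be the least index with $y_\gamma\ne0$ in graded lexicographic order. The recurrences give $\max_e\gamma_e<q$. Consider the matrix $(y_{\gamma-\gamma'+\gamma''})$, indexed by $0\le\gamma',\gamma''\le\gamma$ coordinatewise. It is triangular with nonzero diagonal, so $\prod_e(\gamma_e+1)\le2K!$. By (7), $|\gamma|\le m$, a contradiction. ∎

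*Proof of Proposition 7.* We may assume $d>0$. Translate a point of $O$ to the origin. All atoms then have sup-norm at most 1, and all negative atoms have sup-norm at least $d$.

List the atoms of sup-norm at least $d$ as $x_1,\dots,x_J$, with norms $s_1\ge\dots\ge s_J$, and put $s_0=1$. Choose a coordinate $e_j$ with $|x_{j,e_j}|=s_j$. Define
$$
\mu_1=\mu,\qquad \mu_{j+1}=(1-X_{e_j}/x_{j,e_j})^2\mu_j,\qquad N(\nu,s)=\max_{|\gamma|\le m}s^{-|\gamma|}|\nu(X^\gamma)|.
$$
For $j\le J$, the measure $\mu_j$ is supported in the ball of radius $s_j$. Lemma 11, rescaled, gives
$$
N(\mu_{j+1},s_j)\le C\,N(\mu_j,s_j)\le C(s_{j-1}/s_j)^mN(\mu_j,s_{j-1}).
$$
The measure $\mu_{J+1}$ is nonnegative and has mass at least $1/K!$ at the origin. Since $J\le2K!$, multiplying the inequalities gives $N(\mu,1)\ge cd^m$. Undoing the translation costs a constant factor, and Lemma 10 completes the proof. ∎

### C.3 Proof of Proposition 5

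By Lemma 10(ii), the orbits are disjoint. The bilinear form $(f,f')\mapsto\mu(ff')$ on functions on $S=O\cup O'$ is thus nondegenerate. It cannot vanish on a subspace of dimension greater than $|S|/2$.

We will find $S_0\subset S$ with $|S_0|>|S|/2$ on which every function is a polynomial of degree at most $D=CK^2\log^3K$. Some moment of $\mu$ of degree at most $2D$ is then nonzero, and Lemma 10(i) gives the result.

*Step 1. Typical matrices.* Let $R_1,\dots,R_{2K}$ be the sets of values in the rows of $Q$ and $Q'$. Put $k_1=K$ and $k_r=5K\log K/(r-1)$ for $r\ge2$. Let $S_0$ consist of the $X\in S$ with the following property: whenever some $R_i$ contains $X_{r1},\dots,X_{r,r-1}$, at most $k_r$ off-diagonal entries of row $r$ lie outside $R_i$.

Choose $X$ by a uniform permutation of $Q$ or of $Q'$. Given the row placed at position $r$, its first $r-1$ entries are sampled without replacement from its off-diagonal entries. For given $r$ and $i$, the property therefore fails with probability at most $K^{-5}$. By a union bound, $S_0$ contains at least three quarters of each orbit.

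Order the coordinates $X_{rl}$, $r\le l$, row by row. Fix all the coordinates before row $r$. For two matrices of $S_0$ with these coordinates, row $r$ of one has at most $k_r+1$ values absent from row $r$ of the other. There are at most $2K$ possible sets of row values. Hence, given the preceding coordinates, each $X_{rl}$ takes at most
$$
q_r=K+2K(k_r+1)
$$
values on $S_0$.

*Step 2. Interpolation.* Use the lexicographic monomial order in which later coordinates dominate. A monomial is *standard* if it is not the leading monomial of a polynomial vanishing on $S_0$. The standard monomials form a basis of the functions on $S_0$, and their divisors are standard.

Let $X^\gamma$ be standard. By interpolation, the possible values of $X_{rl}$ are given by at most $q_r$ polynomials $p_i$ in the preceding coordinates. Since $\prod_i(X_{rl}-p_i)$ vanishes on $S_0$, we have $\gamma_{rl}<q_r$.

The divisors of $X^\gamma$ are linearly independent on $S_0$. Thus $\prod_e(\gamma_e+1)\le2K!$, and every set $E$ of coordinates involving $v$ indices satisfies
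$$
\prod_{e\in E}(\gamma_e+1)\le2K^v. \tag{8}
$$
By (7), the exponents smaller than $2K$ sum to at most $2K^2$. These include all diagonal exponents, by (8). If row $r$ has $h$ other exponents, then (8) gives $(2K)^h\le2K^{h+1}$, so $h\le\log_2(2K)$. Therefore
$$
|\gamma|\le2K^2+\log_2(2K)\sum_{r=1}^Kq_r\le CK^2\log^3K,
$$
with an absolute constant $C$. ∎
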